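\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\def\T{^\top}
\def\R{\mathbb{R}}
\def\A{\mathbb{A}}
\def\B{\mathbb{B}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\u{\mathbf{u}}
\def\v{\mathbf{v}}
\def\e{\mathbf{e}}
\def\p{\mathbf{p}}
\def\o{\mathbf{o}}
\def\Eb{\mathsf{E}}
\def\Ib{\mathsf{I}}
\def\Nb{\mathsf{N}}
\def\Ob{\mathsf{O}}
\def\Qb{\mathsf{Q}}
\def\Rb{\mathsf{R}}
\def\Xb{\mathsf{X}}
\def\Zb{\mathsf{Z}}
\def\cD{\mathcal{D}}
\def\cS{\mathcal{S}}
\def\one{\hat{1}}
\def\hx{\hat{x}}
\def\hy{\hat{y}}
\def\hu{\hat{u}}
\def\hv{\hat{v}}
\def\hw{\hat{w}}
\def\hs{\hat{s}}
\DeclareMathOperator{\diag}{diag}

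\title{A short proof of the reduction and comparison\\ of doubly nonnegative relaxations\\ for sparse standard quadratic optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sparse standard quadratic optimization problem asks for the minimum of a quadratic form over those points of the standard simplex that have at most $\rho$ nonzero components. Bomze, Peng, Qiu and Y{\i}ld{\i}r{\i}m showed that two doubly nonnegative relaxations of this problem, of orders $4n+1$ and $3n+1$, both have equivalents of order $2n+1$, and that the first is at least as tight as the second. We prove all three statements by one short argument with Gram vectors, without Schur complements, block matrix products or lists of implied inequalities. The same viewpoint replaces the numerical evidence for strict dominance by exact instances for every $2\le\rho\le n-2$, and it gives a direct justification of the accompanying instance generators.
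\end{abstract}

\noindent{\small\textbf{\textit{Keywords---}} Standard quadratic optimization, cardinality constraint, doubly nonnegative relaxation, Gram vectors}

\medskip
\noindent{\bf AMS Subject Classification:} 90C11, 90C20, 90C22

\section{The problem --- background and motivation}

Models such as portfolio selection with a limit on the number of assets lead to the sparse Standard Quadratic optimization Problem (sparse StQP). Given a symmetric $n\times n$ matrix $\Qb$ and an integer $\rho\in\{1,\ldots,n\}$, it reads
\[
\ell_\rho(\Qb):=\min\{\x\T\Qb\x:\x\in F_\rho\},\qquad
F_\rho:=\{\x\in\R^n_+:\e\T\x=1,\ \|\x\|_0\le\rho\},
\]
where $\e$ is the all-ones vector and $\|\x\|_0$ counts the nonzero components of $\x$. The problem is NP-hard, so tractable lower bounds are of interest. Doubly nonnegative (DNN) relaxations supply such bounds, but their slack variables make the matrices large. The main result of Bomze, Peng, Qiu and Y{\i}ld{\i}r{\i}m~\cite[Propositions 3.1--3.3]{BPQY24} removes these variables from two DNN relaxations at no loss, and ranks the two bounds. Our purpose is to prove this result more simply.

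\subsection{Earlier work and contributions}

The proof in~\cite{BPQY24} decomposes a Schur complement into rank-one terms, derives twenty-two relations in three lemmas, and then checks two block congruences against the constraints.

The shortest route known to us is due to Hou, Tang and Toh~\cite[Lemma 1, Theorem 1 and Remark 2]{HTT25}. For general mixed-binary quadratic problems, they verify block by block that a congruence maps the SDP-RLT relaxation bijectively onto the DNN relaxation, and they point out that this confirms the reduction in~\cite{BPQY24}. Here RLT is the reformulation-linearization technique~\cite{SA99}; for box constraints, see also~\cite{AB10}. Their lemma assumes that the lifted equations have the form $\mathsf{A}\Xb=\mathbf{b}\x\T$, and it retains all RLT products. To reach the statements of~\cite{BPQY24} from it, one still has to convert the equations, show that the products omitted in~\cite{BPQY24} are redundant, and compare the two relaxations. More recently, Hou, Nguyen, Toh and Wang~\cite{HNTW26} reduced a different relaxation, whose RLT inequalities involve only the continuous variables, to order $n+1$.

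The ingredients used below are classical. Reading a semidefinite relaxation as a problem about vectors goes back to Lov\'asz~\cite{Lov79} and to Goemans and Williamson~\cite{GW95}. Lemma~\ref{slack} is the vector form of an observation of Burer~\cite{Bur09,Bur10}, and the extension it provides is the congruence of~\cite{BPQY24,HTT25}. That products of implied inequalities are redundant is a basic fact about RLT~\cite{SA99}. We assume none of these results. What we add is the following.

\begin{itemize}
\item[(i)] We give one argument for both reductions and the comparison (Theorem~\ref{main}). Each relaxation says that certain vectors have nonnegative inner products, and all three statements are read off from two linear relations among these vectors.
\item[(ii)] We prove strict dominance for all $2\le\rho\le n-2$, with an unbounded ratio between the two relaxation gaps (Proposition~\ref{strict}). In~\cite{BPQY24}, strictness rests on one numerically solved instance.
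\item[(iii)] We derive the results behind the instance generators of~\cite{BPQY24} from a single identity, and sharpen their sufficient condition for inexactness to a characterization (Proposition~\ref{gen}).
\end{itemize}

\subsection{Notation and outline}

We follow the notation of~\cite{BPQY24}. Thus $\o$ and $\Ob$ are the zero vector and matrix, $\Eb=\e\e\T$, and $\langle\cdot,\cdot\rangle$ is the trace inner product on the space $\cS^d$ of symmetric $d\times d$ matrices. The symbol $\ge$ is meant entrywise, $\Zb\succeq\Ob$ means that $\Zb$ is positive semidefinite (PSD), and $\cD_d=\{\Zb\in\cS^d:\Zb\succeq\Ob,\ \Zb\ge\Ob\}$. The optimal value of a problem (P) is $\nu(\mathrm{P})$.

A matrix is PSD exactly when it is the Gram matrix of a family of vectors in a Euclidean space. Such vectors carry a hat, and their inner product is written with a dot. We call a family \emph{acute} if all inner products of its members are nonnegative, so $\cD_d$ consists of the Gram matrices of acute families.

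Section~\ref{models} states the relaxations. Section~\ref{proof} contains the main theorem and the strictness result, Section~\ref{instances} treats instance generation, and Section~\ref{concl} concludes.

\section{Two mixed-binary formulations and their relaxations}\label{models}

Encode the support of $\x\in F_n$ by $\u\in\{0,1\}^n$ with $\e\T\u=\rho$, and put $\v=\e-\u$ and $\y=\u-\x$. The direct formulation links $\x$ to $\u$ by $\y\ge\o$, and the complementarity formulation does so by $\x\T\v=0$. The relaxations use the symmetric matrix
\[
\Zb=\begin{pmatrix}
1&\x\T&\u\T&\v\T&\y\T\\
\x&\Zb^{\x\x}&\Zb^{\x\u}&\Zb^{\x\v}&\Zb^{\x\y}\\
\u&\Zb^{\u\x}&\Zb^{\u\u}&\Zb^{\u\v}&\Zb^{\u\y}\\
\v&\Zb^{\v\x}&\Zb^{\v\u}&\Zb^{\v\v}&\Zb^{\v\y}\\
\y&\Zb^{\y\x}&\Zb^{\y\u}&\Zb^{\y\v}&\Zb^{\y\y}
\end{pmatrix}
\]
or its leading part of order $3n+1$ or $2n+1$, which we also call $\Zb$. Their constraints are drawn from the equations
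\begin{gather}
\e\T\x=1,\quad \e\T\u=\rho,\quad \langle\Eb,\Zb^{\x\x}\rangle=1,\quad \langle\Eb,\Zb^{\u\u}\rangle=\rho^2,\quad \diag(\Zb^{\u\u})=\u,\tag{C}\\
\u+\v=\e,\qquad \diag(\Zb^{\u\u}+2\Zb^{\u\v}+\Zb^{\v\v})=\e,\tag{V}\\
\x+\y=\u,\qquad \diag(\Zb^{\x\x}+\Zb^{\y\y}+\Zb^{\u\u}+2\Zb^{\x\y}-2\Zb^{\x\u}-2\Zb^{\u\y})=\o,\tag{Y}
\end{gather}
and from the RLT inequalities
\[
\begin{array}{ll@{\qquad}ll}
{[xx]}&\Zb^{\x\x}\ge\Ob, & {[xv]}&\x\e\T-\Zb^{\x\u}\ge\Ob,\\[2pt]
{[xy]}&\Zb^{\x\u}-\Zb^{\x\x}\ge\Ob, & {[vv]}&\Eb-\e\u\T-\u\e\T+\Zb^{\u\u}\ge\Ob,\\[2pt]
{[yy]}&\Zb^{\x\x}-\Zb^{\x\u}-\Zb^{\u\x}+\Zb^{\u\u}\ge\Ob, & {[vy]}&\e\u\T-\e\x\T-\Zb^{\u\u}+\Zb^{\u\x}\ge\Ob,\\[2pt]
{[uv]}&\u\e\T-\Zb^{\u\u}\ge\Ob. &&
\end{array}
\]
The four relaxations of~\cite{BPQY24} all minimize $\langle\Qb,\Zb^{\x\x}\rangle$ subject to (C) and the following further constraints:
\[
\begin{array}{lll}
\text{(D1A)}&\Zb\in\cD_{4n+1},&\text{(V)},\ \text{(Y)};\\[2pt]
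\text{(D1B)}&\Zb\in\cS^{2n+1},\ \Zb\succeq\Ob,&[xx],\ [xy],\ [yy],\ [xv],\ [vv],\ [vy];\\[2pt]
\text{(D2A)}&\Zb\in\cD_{3n+1},&\text{(V)},\ \ \e\T\diag(\Zb^{\x\v})=0;\\[2pt]
\text{(D2B)}&\Zb\in\cD_{2n+1},&[xv],\ [vv],\ [uv],\ \ \diag(\Zb^{\x\u})=\x.
\end{array}
\]
Problems (D1A) and (D2A) are the DNN relaxations of the direct and the complementarity formulation, and (D1B) and (D2B) are their reduced versions.

\section{Reducing and comparing the relaxations}\label{proof}

\subsection{The slack equations in vector form}

Write a PSD matrix $\Zb$ as the Gram matrix of vectors $\one,\hx_i,\hu_i,\hv_i,\hy_i$ $(i=1,\ldots,n)$, one for each row that is present. So $\|\one\|=1$, $x_i=\one\cdot\hx_i$, $Z^{\x\u}_{ij}=\hx_i\cdot\hu_j$, and so on.

\begin{lemma}\label{slack}
For $\Zb\succeq\Ob$, the constraints {\rm(V)} and {\rm(Y)} are equivalent, respectively, to
\begin{equation}\label{sums}
\one=\hu_i+\hv_i\quad\text{for all }i,\qquad\text{and}\qquad \hu_i=\hx_i+\hy_i\quad\text{for all }i.
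\end{equation}
\end{lemma}

\begin{proof}
(V) says that $\one\cdot(\hu_i+\hv_i)=1=\|\hu_i+\hv_i\|^2$, whence $\|\hu_i+\hv_i-\one\|^2=1-2+1=0$. The second half of (Y) says that $\|\hx_i+\hy_i-\hu_i\|^2=0$. The converses are immediate.
\end{proof}

\subsection{The main theorem}

\begin{theorem}\label{main}
Taking the leading principal submatrix of order $2n+1$ is an objective-preserving bijection from the feasible set of {\rm(D1A)} onto that of {\rm(D1B)}, and from the feasible set of {\rm(D2A)} onto that of {\rm(D2B)}. Every {\rm(D1B)}-feasible matrix is {\rm(D2B)}-feasible, and
\[
\nu(\mathrm{D2A})=\nu(\mathrm{D2B})\le\nu(\mathrm{D1A})=\nu(\mathrm{D1B})\le\ell_\rho(\Qb).
\]
\end{theorem}

\begin{proof}
Take a PSD matrix of order $2n+1$ that satisfies (C), with Gram vectors $\one,\hx_i,\hu_i$, and define $\hv_i,\hy_i$ by~\eqref{sums}. By Lemma~\ref{slack}, adjoining these vectors gives its only PSD extension of order $3n+1$ satisfying (V), and its only one of order $4n+1$ satisfying (V) and (Y). The $(i,j)$ entry of inequality $[ab]$ is $\hat a_i\cdot\hat b_j\ge0$. Hence the matrix, or its extension, is feasible for
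\[
\begin{array}{lcl}
\text{(D1A)}&\iff&\{\one,\hx,\hu,\hv,\hy\}\text{ is acute};\\[2pt]
\text{(D1B)}&\iff&\{\hx,\hv,\hy\}\text{ is acute};\\[2pt]
\text{(D2A)}&\iff&\{\one,\hx,\hu,\hv\}\text{ is acute, and }\sum_i\hx_i\cdot\hv_i=0;\\[2pt]
\text{(D2B)}&\iff&\{\one,\hx,\hu\}\text{ and }\{\hx,\hu,\hv\}\text{ are acute, and }\hx_i\cdot\hv_i=0\text{ for all }i,
\end{array}
\]
where $\hx$ stands for $\hx_1,\ldots,\hx_n$, and likewise for the other letters.

An acute family stays acute when a sum of its members is adjoined. So by~\eqref{sums}, the first two lines are equivalent, and so are the last two, since nonnegative numbers with sum zero all vanish. The first line implies the last, because
\[
0\le\hx_i\cdot\hv_i\le\hx_i\cdot\hv_i+\hy_i\cdot\hv_i=\hu_i\cdot\hv_i=u_i-Z^{\u\u}_{ii}=0 .
\]
Finally, for $\x\in F_\rho$ choose $\u\in\{0,1\}^n$ with $\e\T\u=\rho$ and $\x\le\u$. The nonnegative numbers $1,\,x_i,\,u_i,\,1-u_i,\,u_i-x_i$ form an acute family in $\R^1$, whose Gram matrix is (D1A)-feasible with value $\x\T\Qb\x$.
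\end{proof}

\subsection{Strict dominance}

The vector form also shows how the two bounds can differ. As in Lemma~\ref{slack}, the constraints (C) are equivalent to
\begin{equation}\label{Cvec}
\sum_i\hx_i=\one,\qquad \sum_i\hu_i=\rho\,\one,\qquad \hu_i\cdot\hv_i=0\quad\text{for all }i.
\end{equation}
The next result exploits the inequality $\hx_1\cdot\hy_2\ge0$, which (D1B) imposes and (D2B) does not.

\begin{proposition}\label{strict}
Let $2\le\rho\le n-2$, $J=\{3,\ldots,\rho+1\}$ and $t\ge1$. Define $\Qb\in\cS^n$ by
\[
\x\T\Qb\x=t\sum_{j\in J}(x_1+x_2-x_j)^2-2x_1x_2 .
\]
Then
\[
\ell_\rho(\Qb)=0,\qquad \nu(\mathrm{D1B})\ge-\frac{\rho-1}{4t},\qquad \nu(\mathrm{D2B})\le-\frac1{8\rho^2}.
\]
In particular, $\nu(\mathrm{D2B})<\nu(\mathrm{D1B})$ for $t>2\rho^2(\rho-1)$. As $t\to\infty$, the gap of {\rm(D1B)} tends to zero, while that of {\rm(D2B)} stays bounded away from zero.
\end{proposition}

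\begin{proof}
Let $\x\in F_\rho$. If $x_1x_2=0$, then $\x\T\Qb\x\ge0$. Otherwise $x_j=0$ for some $j\in J$, so $\x\T\Qb\x\ge t(x_1+x_2)^2-2x_1x_2\ge0$. The $n$th unit vector has value zero, and thus $\ell_\rho(\Qb)=0$.

Next, take a (D1B)-feasible point, and put $\hs=\hx_1+\hx_2$ and $r_j=\|\hs-\hx_j\|$. By~\eqref{Cvec}, we have $\hu_1+\hu_2-\one=\sum_{j\in J}\hv_j-\sum_{j\ge\rho+2}\hu_j$. Using acuteness, $\hx_i\cdot\hv_i=0$ and $\|\hv_j\|^2=1-u_j\le1$, we get
\begin{align*}
2\,\hx_1\cdot\hx_2&\le\hx_1\cdot\hu_2+\hx_2\cdot\hu_1=\hs\cdot(\hu_1+\hu_2-\one)\\
&\le\sum_{j\in J}\hs\cdot\hv_j=\sum_{j\in J}(\hs-\hx_j)\cdot\hv_j\le\sum_{j\in J}r_j .
\end{align*}
So the objective value is at least $\sum_{j\in J}(tr_j^2-r_j)\ge-(\rho-1)/(4t)$.

For (D2B), take $\one=(1,0,0)\in\R^3$, $\hv_i=\one-\hu_i$, and
\[
\begin{array}{c|cccccc}
i&1&2&3&4,\ldots,\rho+1&\rho+2&>\rho+2\\ \hline
\rule{0pt}{14pt}\hx_i&\frac{(1,1,1)}{4\rho}&\frac{(1,-1,1)}{4\rho}&\frac{(1,0,1)}{2\rho}&\frac{(1,0,1)}{2\rho}&\frac{(1,0,-1)}{2}&0\\[5pt]
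\hu_i&\frac{(1,1,0)}{2}&\frac{(1,-1,0)}{2}&\frac{(1,0,1)}{2}&(1,0,0)&\frac{(1,0,-1)}{2}&0
\end{array}
\]
Then~\eqref{Cvec} holds, and $\hx_i\cdot\hv_i=0$ for all $i$. Each of $\one,\hx_i,\hu_i,\hv_i$ is a nonnegative multiple of one of $(1,0,0)$, $(1,\pm1,0)$, $(1,0,\pm1)$, $(1,\pm1,1)$, and these seven vectors form an acute family. So the point is feasible. As $\hx_1+\hx_2=\hx_j$ for $j\in J$, its value is $-2\,\hx_1\cdot\hx_2=-1/(8\rho^2)$.
\end{proof}

\begin{example}
For $n=4$, $\rho=2$ and $t=9$, we obtain
\[
\Qb=\begin{pmatrix}9&8&-9&0\\8&9&-9&0\\-9&-9&9&0\\0&0&0&0\end{pmatrix},\qquad
\nu(\mathrm{D2B})\le-\frac1{32}<-\frac1{36}\le\nu(\mathrm{D1B}).
\]
\end{example}

\section{Instances with a prescribed unique solution}\label{instances}

This section is independent of Theorem~\ref{main}. The generators in~\cite{BPQY24} build an StQP whose unique minimizer over $F_n$ is a given point $\p$, and then choose $\rho<\|\p\|_0$. They also control whether the DNN bound
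\[
\mu(\Qb):=\min\{\langle\Qb,\Xb\rangle:\langle\Eb,\Xb\rangle=1,\ \Xb\in\cD_n\}
\]
equals $\ell_n(\Qb)$. Their justification~\cite[Propositions 4.1 and 4.2]{BPQY24} invokes characterizations quoted from earlier work, in particular from~\cite{GY22}. These can be bypassed by extending the rank-one computation of~\cite{BPQY24} to Gram vectors.

\begin{proposition}\label{gen}
Let $\p\in F_n$ have support $\A$, with complement $\B$. Let $\lambda\in\R$ and $\Rb,\Nb\in\cS^n$, where $\Nb\ge\Ob$ and $\Nb_{\A\A}=\Ob$, and put $\Qb=(\Ib-\e\p\T)\Rb(\Ib-\p\e\T)+\Nb+\lambda\Eb$.
\begin{itemize}
\item[(i)] If $\Rb\succ\Ob$, then $\p$ is the unique minimizer over $F_n$, and $\mu(\Qb)=\ell_n(\Qb)=\lambda$.
\item[(ii)] If $\Rb_{\A\A}\succeq\Ob$, $\Rb_{\A\B}=\Ob$ and $\Rb_{\B\B}$ is copositive, then $\p$ is a minimizer over $F_n$. It is unique if $\Rb_{\A\A}\succ\Ob$.
\item[(iii)] In the setting of (ii), let $\Rb_{\A\A}\succ\Ob$, $\Nb=\Ob$, $\B\ne\emptyset$ and $\kappa=\min\{\z\T\Rb_{\A\A}\z:\e\T\z=1\}$. Then $\mu(\Qb)<\ell_n(\Qb)$ if and only if $\kappa+\mu(\Rb_{\B\B})<0$.
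\end{itemize}
\end{proposition}

\begin{proof}
The feasible matrices $\Xb$ are the Gram matrices of acute families $\hx_1,\ldots,\hx_n$ whose sum $\one$ is a unit vector. With $\hw_i=\hx_i-p_i\one$, we have
\begin{equation}\label{ident}
\langle\Qb,\Xb\rangle-\lambda=\sum_{i,j}R_{ij}\,\hw_i\cdot\hw_j+\langle\Nb,\Xb\rangle .
\end{equation}
For $\Xb=\x\x\T$ with $\x\in F_n$, the right-hand side is $(\x-\p)\T\Rb(\x-\p)+\x\T\Nb\x$, and it vanishes at $\x=\p$.

(i) Both terms in~\eqref{ident} are nonnegative, and for $\Xb=\x\x\T$ the first is positive unless $\x=\p$.

(ii) Here $(\x-\p)\T\Rb(\x-\p)=(\x_\A-\p_\A)\T\Rb_{\A\A}(\x_\A-\p_\A)+\x_\B\T\Rb_{\B\B}\x_\B\ge0$. If $\Rb_{\A\A}\succ\Ob$, equality forces $\x_\A=\p_\A$, and then $\x_\B=\o$ because $\x\in F_n$.

(iii) Put $\hs=\sum_{j\in\B}\hx_j=-\sum_{i\in\A}\hw_i$. By homogeneity, the $\B$-block of the sum in~\eqref{ident} is at least $\mu(\Rb_{\B\B})\|\hs\|^2$. Applying the definition of $\kappa$ in each coordinate shows that the $\A$-block is at least $\kappa\|\hs\|^2$. Hence $\kappa+\mu(\Rb_{\B\B})\ge0$ implies $\mu(\Qb)=\lambda=\ell_n(\Qb)$.

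Conversely, let $\z$ attain $\kappa$, and let the acute family $(\hat a_j)_{j\in\B}$, with unit sum $\one$, attain $\mu(\Rb_{\B\B})$. For small $\tau>0$, the vectors $\hx_i=(p_i-\tau z_i)\one$ $(i\in\A)$ and $\hx_j=\tau\hat a_j$ $(j\in\B)$ form an acute family with sum $\one$. For this family, \eqref{ident} equals $\tau^2(\kappa+\mu(\Rb_{\B\B}))$.
\end{proof}

The dual cone of $\cD_d$ consists of the sums of a PSD and a nonnegative matrix. If $\Rb_{\B\B}$ is not such a sum, then $\epsilon:=-\mu(\Rb_{\B\B})$ is positive. The choice $\z=\e/|\A|$ gives $\kappa\le\|\Rb_{\A\A}\|/|\A|$ in the operator norm. So part (iii) applies whenever $\|\Rb_{\A\A}\|<|\A|\,\epsilon$, which includes the condition $\|\Rb_{\A\A}\|<\epsilon$ of~\cite{BPQY24}.

\section{Conclusions and outlook}\label{concl}

In vector form, both reductions of~\cite{BPQY24} and their comparison follow from the relations $\hu_i=\hx_i+\hy_i$ and $\one=\hu_i+\hv_i$. The same reasoning removes any slack variable, since the lifted equations force its Gram vector to be the corresponding linear combination of the others. The direct formulation is strictly stronger on some instance for every $2\le\rho\le n-2$. We have not determined whether the two bounds can differ for $\rho=n-1$.

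\end{document}
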